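# Subexponential mixing of the two-block Gibbs sampler with generalized double Pareto and horseshoe priors, for every design and data drawn from the model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pal, Khare and Hobert (2017) proposed a two-block Gibbs sampler for linear regression with generalized double Pareto priors, and proved that it is trace class when the design has full column rank. This does not say how long the sampler must run when the number $p$ of predictors is large. We prove that $\exp(Cp^{1-c})$ iterations suffice from a warm start, for every sample size and every design matrix, on average over data whose coefficients are drawn from the prior. The constants $c,C>0$ depend only on the prior. The result covers all generalized double Pareto, horseshoe and three-parameter beta priors with fixed hyperparameters. The error variance may be known or have Jeffreys' prior. When it is known, annealing removes the need for a warm start. The average over data cannot be dropped: with a generalized double Pareto prior and known variance, some data sets require $e^{cp}$ iterations. The exponent $c$ that we obtain is very small, and polynomial mixing is not proved.

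**Keywords and phrases:** Bayesian shrinkage, double Pareto prior, horseshoe prior, convergence complexity, self-decomposability, weak Poincaré inequality.

## 1. Introduction

Let $y$ be a vector of $n$ responses and $X$ an $n\times p$ design matrix. Many continuous shrinkage models take the form

$$
y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2I),\qquad \beta\mid\sigma^2,\tau\sim N_p(0,\sigma^2D_\tau),\qquad \tau_1,\dots,\tau_p\overset{\rm iid}{\sim}h, \tag{1}
$$

where $D_\tau=\mathrm{diag}(\tau)$. Suitable densities $h$ give the generalized double Pareto (GDP) prior of Armagan, Dunson and Lee (2013) and the horseshoe prior of Carvalho, Polson and Scott (2010). We consider two settings.

- **(K)** The variance is known, and is taken to be 1.
- **(J)** The variance has Jeffreys' prior $1/\sigma^2$, and its true value is arbitrary.

In both settings the data are generated from (1) at the true variance. Write $\pi_y$ for the posterior of $(\beta,\sigma^2)$. The two-block Gibbs sampler has kernel

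$$
K_y\big((\beta,\sigma^2),\cdot\,\big)=\int\pi(\,\cdot\mid\tau,y)\,\pi(d\tau\mid\beta,\sigma^2). \tag{2}
$$

For the GDP prior in setting (J), this is the chain of Pal, Khare and Hobert (2017) with the variance prior used in their experiments.

Those authors showed that $K_y$ is trace class when $X$ has rank $p<n$. Zhang and Khare (2018) studied the same property for the Normal-Gamma prior. Geometric ergodicity is known for several samplers of horseshoe type (Biswas et al., 2022; Hamura, 2025). These properties are compatible with a running time exponential in $p$. The possibility is real, because these posteriors can have modes separated by barriers of height proportional to $p$.

The quantitative results known to us use convexity or restrict the design. Lee and Zhang (2024) obtained polynomial mixing for the Bayesian lasso, whose posterior is log-concave after a change of variables. For spike-and-slab priors, Montanari and Wu (2024) gave a polynomial-time sampler under a spectral condition on $X$. Kumar et al. (2025, 2026) gave such samplers for data drawn from the model, with random or restricted isometry designs.

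We show that, for data drawn from the model, no design creates a barrier of order $p$ between substantial parts of the posterior. After $\exp(Cp^{1-c})$ iterations from a warm start, the expected total variation error of (2) is smaller than every fixed power of $1/p$, for large $p$ (Theorem 1). Nothing is assumed about $n$, or about the rank, scale or conditioning of $X$. The density $h$ is fixed and must satisfy Assumption 1 below, which allows a pole at zero and tails with no mean. In setting (K), an annealed version can be started from the prior (Theorem 2). Theorem 3 gives GDP data sets, also in setting (K), for which exponentially many iterations are needed. The exponent $c$ is too small to guide run lengths, and the bound is of most interest when $n$ is comparable to $p$.

The proof has two parts. We first replace the prior by a regularized one, and use self-decomposability to prove a weak Poincaré inequality that holds for every design. This inequality degenerates as the regularization is removed, so a change of measure does not recover the original prior. We therefore join two independent posterior draws by a chain of regularized posteriors. Each member of the chain has typical data of its own, and is mostly dominated by $\exp(p^{1-c})$ times the original posterior. The chain comes from an Ornstein–Uhlenbeck flow, recoupled so that it hardly moves.

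Several tools are borrowed. Stochastic localization is due to Eldan (2013); see also Chen and Eldan (2022). Huang et al. (2025) combined it with weak Poincaré inequalities and annealing. Bounding the length of a flow by its entropy dissipation is the idea of Otto and Villani (2000). Xun, Gupta and Price (2025) annealed by adding noise to the response, and Hosseini (2019) used self-decomposable priors to build Metropolis–Hastings proposals.

Section 2 describes the class of priors and the two main tools. Section 3 proves the mixing bound, and Section 4 constructs the annealed chain. Section 5 contains examples and the lower bound. The two tools are proved in the supplement.

## 2. Self-decomposable priors and weak Poincaré inequalities

A positive function $h$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $u>0$, the product $h(uv)h(u/v)$ is a completely monotone function of $v+1/v$. We use the following facts from Bondesson (1992, Chapter 5).

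- Products of HCM functions are HCM. So are $\tau^b$ for real $b$, and $e^{-s\tau}$ and $(1+s\tau)^{-b}$ for $s,b>0$.
- Having an HCM density is preserved by independent products, and by powers with exponent at least 1 in absolute value.
- An HCM density has Laplace transform $\exp\{-\int\log(1+u/t)\,U_0(dt)\}$ for some measure $U_0$ on $(0,\infty)$.

**Assumption 1** *The density $h$ is HCM, and $\tau h'(\tau)/h(\tau)$ is bounded.*

Throughout, $c$ and $C$ are positive constants that depend only on $h$ and may change from line to line. In the proofs, $p$ exceeds a constant depending only on $h$.

The definition of HCM gives $h(uv)h(u/v)\le h(u)^2$, so $\log\tau$ has a log-concave density. We may thus fix $a\in(0,1/2]$ with $E\tau^{\pm a}<\infty$. Put

$$
T=p^{1/1000},\qquad \delta=T^{-a},\qquad \ell=(\log p)^2,\qquad \iota=e^{-\ell},\qquad w=p^{3/4},
$$

and define the regularized mixing density

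$$
\tilde h(\tau)\propto h(\tau)\,\frac{\tau}{\tau+T^{-2}}\,e^{-\tau/(2T^2)}.
$$

Let $g$ and $\tilde g$ be the mixtures of $N(0,\tau)$ over $h$ and $\tilde h$. Both are even and decreasing in $|x|$.

**Lemma 1**

*(a) We have $|xg'(x)|\le Cg(x)$ and $\int|x|^{\pm a}g(x)\,dx\le C$. When $\sigma=1$, $E(\tau_j^{-2}\mid\beta_j=x)\le Cx^{-4}$.*

*(b) We have $g\ge(1-\delta)\tilde g$, $\tilde g(1)\ge c$ and $\int e^{|x|/(2T)}\tilde g(x)\,dx\le4$. With $M=CT^2$,*
$$|\tilde g'(x)/\tilde g(x)|\le\min(M,\ T^{-1}+C/|x|).$$

*(c) There is a measure $U$ on $[1/T,\infty)$, with total mass at most $C$ and with $U[0,r]\le Cr^a$ for $r\le1$, such that $k(z)=\int e^{-r|z|}U(dr)$ satisfies*

$$
x\tilde g(x)=\int\mathrm{sign}(z)\,k(z)\,\tilde g(x-z)\,dz. \tag{3}
$$

*Proof:* The normalizing constant of $\tilde h$ is at least $1-CT^{-2a}\ge1-\delta$. This gives the first three claims of (b). The moment bounds in (a) follow from the choice of $a$.

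Under $\tilde h$, the derivative of the conditional density of $\tau$ given $x\ne0$ integrates to zero. Hence
$$x^2E(\tau^{-2}\mid x)\le T^{-2}+CE(\tau^{-1}\mid x).$$
The same holds under $h$ without the term $T^{-2}$. The logarithmic derivative of either mixture is $-xE(\tau^{-1}\mid x)$, and $E(\tau^{-1}\mid x)^2\le E(\tau^{-2}\mid x)$. This proves the rest of (a) and the bound $T^{-1}+C/|x|$. For $|x|\le1$, use $|\tilde g'(x)|\le\int\tau^{-1}\tilde h\le2T^2$ and $\tilde g(x)\ge c$.

For (c), apply the Laplace transform formula to the HCM density proportional to $h(\tau)\tau/(\tau+T^{-2})$. The exponential tilt translates $U_0$ by $1/(2T^2)$. So $\tilde g$ has characteristic function
$$\chi(s)=\exp\Big\{-\int\log(1+s^2/r^2)\,U(dr)\Big\},$$
with $U$ carried by $[1/T,\infty)$. Near zero, $\tilde h(\tau)$ is at least a multiple of $\tau^C$. Thus $\chi(s)$ is at least a multiple of $s^{-2C-2}$ for large $s$, which bounds the mass of $U$. Also $U[0,r]\log2\le-\log\chi(r)\le Cr^a$ for $r\le1$. Differentiating $\chi$ gives (3). □

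By (3), $\tilde g$ is stationary for the process with drift $-x$ and compound Poisson jumps of intensity $|k'(z)|\,dz$. We call this the Ornstein–Uhlenbeck (OU) process of $\tilde g$ (Sato, 1999, Section 17). In time $t$ it sends $x$ to $e^{-t}x+L$, where the law of $L$ does not depend on $x$. In particular, $\tilde g$ is self-decomposable. The usual OU process does the same for $N(0,1)$.

The first tool is proved in Supplemental Section A.

**Proposition 1** *Let $\alpha=(30MT)^{-3}$, so that $\alpha\ge cp^{-0.009}$. Suppose that $\beta\sim\tilde g^{\otimes p}$ and $y\mid\beta\sim N_n(X\beta,I)$, where $n$ and $X$ are arbitrary. If $|f(\beta,y)|\le1$ and $f$ is Lipschitz in $\beta$, then*
$$E\,\mathrm{Var}(f\mid y)\le Cp^2\big(E|\nabla_\beta f|^2\big)^{\alpha/4}.$$

For the second tool, let $n\le p$, and let $G$ be the density of $\tilde g^{\otimes p}\otimes N_n(0,I)$ on $\mathbb R^{p+n}$. Visit the coordinates cyclically for $\lceil3\ell/\iota^2\rceil$ sweeps. At each visit, run the OU process of that coordinate for time $\iota^2$. After $i$ visits a starting point $\xi$ has become $F_i\xi+L_i$, where $F_i$ is a deterministic diagonal matrix and $L_i$ is independent noise. This operation preserves $G$. Define
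$$\varrho(x,x')=\Big|\int_x^{x'}\min(\tilde g,1)\Big|.$$

**Lemma 2** *Let $\xi$ have density at most $e^wG$, and let $Z$ be a random variable with at most $\exp(C\delta p\ell)$ possible values. On an extended probability space there are random vectors $\xi^{(0)}=\xi,\xi^{(1)},\dots$ with the following properties. Consecutive vectors differ only in the visited coordinate. Each $(Z,\xi^{(i)})$ has the law of $(Z,F_i\xi+L_i)$. Finally,*

$$
E\sum_{j\le p}\max_i\varrho(\xi^{(i)}_j,\xi_j)+E\sum_{j>p}\max_i(\xi^{(i)}_j-\xi_j)^2\le Cp\ell^2\delta^{a/4}. \tag{4}
$$

The OU flow itself moves nearly every coordinate by order one. Lemma 2, proved in Supplemental Section B, realizes the same marginal laws while moving most coordinates very little.

## 3. Properties of the two-block Gibbs sampler

**Theorem 1** *Suppose that Assumption 1 holds, and that the data are generated from (1) in setting (K) or (J). There are $c,C>0$, depending only on $h$, such that the following holds for all $n\ge1$, $p\ge2$, all $X$ and all $m\ge\exp(Cp^{1-c})$. For every measurable $f(\beta,\sigma^2,y)$ with $|f|\le1$,*

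$$
E\,\mathrm{Var}_{\pi_y}(K_y^mf)\le Ce^{-c(\log p)^2}. \tag{5}
$$

*If the initial distributions $\nu_y$ satisfy $E\int(d\nu_y/d\pi_y)^2d\pi_y\le H$, then*

$$
E\|\nu_yK_y^m-\pi_y\|_{\rm TV}\le C\sqrt H\,e^{-c(\log p)^2}. \tag{6}
$$

**Remark 1** *By conditioning, $f$ and $\nu_y$ may also depend on randomness that is independent of the data. The bound (6) tends to zero whenever $H$ is polynomial in $p$.*

The main step is an inequality for the unregularized prior. Let
$$\Omega=\{\beta:\ \iota\le|\beta_j|\le1/\iota\text{ for all }j\}.$$
By Lemma 1(a), $\Omega^c$ has probability at most $Ce^{-c\ell}$ under $g^{\otimes p}$.

**Proposition 2** *In setting (K), let $|f(\beta,y)|\le1$, and let $f$ be $\iota^{-2}$-Lipschitz in $\beta$. There is a function $\bar f(y)\in[-1,1]$ such that*
$$E\big[1_\Omega(\beta)(f-\bar f)^2\big]\le e^{p^{1-c}}E|\nabla_\beta f|^2+e^{-p^{0.7}}.$$

*Proof:* If $n>p$, rotate $y$ so that its last $n-p$ coordinates are pure noise, and condition on them. So we may assume $n\le p$. We may also assume that $\mathcal D:=E|\nabla_\beta f|^2\le\exp(-p^{1-c})$, since otherwise $\bar f=0$ works.

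*Step 1: an auxiliary model.* Write $g=(1-\delta)\tilde g+\delta g_1$, where $g_1$ is a density. Put each $j\le p$ into a set $A$, independently with probability $\delta$. For $j\in A$, take $b_j\sim g_1$ and $d_j=\iota^2$. For all other $j\le p+n$, take $b_j=0$ and $d_j=1$. Draw $\xi\sim G$ independently, and set
$$(\beta,\epsilon)=b+D\xi,\qquad y=X\beta+\epsilon,\qquad D=\mathrm{diag}(d_j).$$
Call this law $P^*$.

For $|x|\ge\iota$ and all $u$,
$$\delta g_1(x-u)\ge\delta g_1(x)-Cg(x)|u|/\iota.$$
For $|u|\le\iota/2$ this follows from the derivative bounds in Lemma 1. For larger $|u|$ the right side is nonpositive. Averaging over $u=\iota^2\xi_j$ shows that the $P^*$-density of $\beta_j$ is at least $(1-CT\iota)g$ on $\{|x|\ge\iota\}$. Hence, on $\{\beta\in\Omega\}$, the true law of $(\beta,y)$ is at most twice its law under $P^*$.

Let $(b^s,D^s,\xi^s)$, $s=1,2$, be conditionally independent copies given $y$, with corresponding $A^s$ and $\beta^s$. We will prove that

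$$
P^*\big(\beta^1,\beta^2\in\Omega,\ |f(\beta^1,y)-f(\beta^2,y)|>e^{-w}\big)\le2e^{-w}. \tag{7}
$$

This suffices. Take $\bar f=E^*(f\mid y,\beta\in\Omega)$, and split according to whether $P^*(\Omega\mid y)\le e^{-w/2}$. Then (7) gives $E^*[1_\Omega(f-\bar f)^2]\le6e^{-w/2}$.

*Step 2: good measures.* By Lemma 1(b), there is $C_1$ such that $\tilde g(R+1)\ge R^{-C_1}$ for $2\le R\le T$. Take $R$ to be a fixed positive power of $p$, so small that $R\le\sqrt T$ and the right side of (4) is at most $pR^{-C_1-4}$. Put $p_*=pR^{-a/2}$, and let $\mathcal R$ be the set of $\xi$ with
$$\|\xi\|_\infty\le p^2,\qquad\sum_{j>p}\xi_j^2\le4p,\qquad\#\{j\le p:|\xi_j|\notin[1/R,R]\}\le p_*.$$
Chernoff bounds give $G(\mathcal R^c)\le\exp(-p^{0.99})$.

Below, $b$ is any vector in $\mathbb R^{p+n}$, and $D$ is any diagonal matrix with entries in $[\iota^2,1]$ whose last $n$ entries equal 1. Let $\bar X=[X\ I]$. Let $\rho_D$ be the density of $\bar XD\xi$ for $\xi\sim G$, and let $\mathsf H(D)$ be its differential entropy. Define
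$$
\xi_{b,D}(\beta)=D^{-1}\big((\beta,y-X\beta)-b\big),\qquad\mu_{b,D}(d\beta)=\frac{G(\xi_{b,D}(\beta))}{\det D\cdot\rho_D(u)}\,d\beta,\qquad u=y-\bar Xb.
$$
Under $\mu_{b,D}$, the vector $\xi_{b,D}$ has the conditional law of $\xi\sim G$ given $\bar XD\xi=u$. Its first $p$ coordinates thus have a posterior of the type in Proposition 1.

Call $(u,D)$, and also $\mu_{b,D}$, *good* if the following three conditions hold.

1. Under this posterior, every Lipschitz $\phi$ with $|\phi|\le1$ and $\int|\nabla\phi|^2<\exp(-p^{0.95})$ has variance at most $\exp(-p^{0.92})$.
2. $|\log\rho_D(u)+\mathsf H(D)|\le p^{0.97}$.
3. $\mu_{b,D}(\xi_{b,D}\notin\mathcal R)\le\exp(-p^{0.98})$.

We claim that, for each $D$,

$$
\rho_D\{u:(u,D)\text{ is not good}\}\le\exp(-p^{0.9}). \tag{8}
$$

For condition 1, choose a violating function measurably from a countable dense family wherever one exists, and use zero elsewhere. Proposition 1 bounds the failure probability by $Cp^2\exp(p^{0.92}-cp^{0.94})$. Condition 3 follows from Markov's inequality.

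For condition 2, regard $S=\log\rho_D(\bar XD\xi)$ as a function of $\xi$. Its gradient is $E(\nabla\log G(\xi)\mid u)$. So $S$ is $M$-Lipschitz in each of the first $p$ coordinates, and these have exponential tails at scale $T$. Its gradient in the Gaussian block $\epsilon$ is $-E(\epsilon\mid u)$. Apply the martingale Bernstein bound to $E_\epsilon S$. For $S-E_\epsilon S$, use the inequality
$$E_\epsilon e^{\lambda(S-E_\epsilon S)}\le E_\epsilon e^{\pi^2\lambda^2|\nabla_\epsilon S|^2/8}$$
of Pisier (1986), followed by Jensen's inequality. Combining the two by Cauchy–Schwarz gives
$$Ee^{\lambda(S-ES)}\le e^{C\lambda^2M^2T^2p}\qquad\text{for }|\lambda|\le c/(MT).$$
So condition 2 fails with probability at most $2\exp(-cp^{0.93})$. This proves (8).

We also need to compare entropies. Self-decomposability gives $\xi=D\xi'+L$, with $\xi,\xi'\sim G$ and $L$ independent of $\xi'$. In terms of mutual information,

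$$
0\le\mathsf H(I)-\mathsf H(D)=\mathrm I(L;\bar X\xi)\le\mathrm I(L;\xi)=-\log\det D. \tag{9}
$$

*Step 3: domination.* Call $(b,D)$ *small* if $\|b\|_\infty\le10/\iota$, if $\sum_{j>p}b_j^2\le p/R^2$, and if all but $4p_*$ of the indices $j\le p$ have $d_j=1$ and $|b_j|\le2R^{-2}$. Let $\varphi_n$ be the standard normal density on $\mathbb R^n$. If $(b,D)$ is small and $\xi=\xi_{b,D}(\beta)\in\mathcal R$, then

$$
G(\xi)/\det D\le e^{C\ell p_*}\,g^{\otimes p}(\beta)\,\varphi_n(y-X\beta). \tag{10}
$$

Indeed, for all but $5p_*$ indices $j\le p$ we have $|\xi_j|\ge1/R$, $d_j=1$ and $|b_j|\le2R^{-2}$. For these, Lemma 1 gives $\tilde g(\xi_j)\le e^{C\delta+C/R}g(\beta_j)$. For the others, $\tilde g(\xi_j)/d_j\le M\iota^{-2}$ and $g(\beta_j)\ge\iota^C$. The Gaussian coordinates contribute at most $e^{Cp/R}$, by Cauchy–Schwarz.

*Step 4: a chain of measures.* Let $\mathcal B$ be the event in (7), intersected with
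$$\{\xi^s\in\mathcal R\text{ and }|A^s|\le2\delta p\text{ for }s=1,2\}.$$
The added conditions fail with probability less than $e^{-w}$. Suppose, for a contradiction, that $P^*(\mathcal B)\ge e^{-w}$. Let $Q=P^*(\cdot\mid\mathcal B)$, so that $Q\le e^wP^*$.

We construct at most $e^{C\ell}$ measures leading from $\mu_{b^1,D^1}$ to $\mu_{b^2,D^2}$. In the rest of this proof, "with high probability" means with $Q$-probability tending to one as $p\to\infty$, uniformly in $n$, $X$ and $f$.

First, for $s=1,2$, increase the entries of $D$ on $A^s$ from $\iota^2$ to 1, by factors of at most $1+\iota$. At each stage use $b=b^s+(D^s-D)\xi^s$. These pairs are small. Also $u=\bar XD\xi^s$, which has density $\rho_D$ under $P^*$ given $A^s$. By (8), all these measures are good with high probability. The last one is $\mu_{J^s,I}$, where $J^s$ is supported on $A^s$ and $y=\bar X(J^s+\xi^s)$.

Next, let $\Delta=J^1-J^2$, so that

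$$
\bar X(\xi^1+\Delta)=\bar X\xi^2. \tag{11}
$$

Round $\Delta$ to the nearest point $Z\in\iota\mathbb Z^{p+n}$. Then $Z$ has at most $4\delta p$ nonzero entries, each of size at most $3/\iota$. So it has at most $\exp(C\delta p\ell)$ possible values. Apply Lemma 2 to $(Z,\xi^1)$ under $Q$. Let $t_i$ be $\iota^2$ times the number of sweeps completed after $i$ visits. With $D=I$, consider the two sequences of shifts
$$b_i=J^1+\xi^1-\xi^{(i)},\qquad b_i'=b_i-e^{-t_i}Z.$$
The first starts at $J^1$, and the second starts within $\iota$ of $J^2$ in the supremum norm. Their last terms are within $\iota$ of each other.

For $b_i$ we have $u=\bar X\xi^{(i)}$, whose density is at most $e^w\rho_I$. So all the $\mu_{b_i,I}$ are good with high probability.

For $b'_i$ we have $u=\bar X(\xi^{(i)}+e^{-t_i}Z)$. By Lemma 2 and (11), this has the law of
$$\bar X(F_i\xi^2+L_i)+\bar X\big[(F_i-e^{-t_i}I)(\xi^1-\xi^2)+e^{-t_i}(Z-\Delta)\big].$$
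The first term has density at most $e^w\rho_I$. The vector in brackets has supremum norm at most $2\iota$. Hence, with high probability, every $b'_i$ is within $2\iota$ of a shift whose measure is good. We replace $b_i'$ by such a shift. (For measurability, replace the good set by a $\sigma$-compact subset of the same measure.)

By (4) and Markov's inequality, the following holds with high probability, simultaneously for all $i$. All but $p/R$ indices $j\le p$ have $\varrho(\xi_j^{(i)},\xi^1_j)\le R^{-C_1-2}$, and the squared displacement of the Gaussian block is at most $p/R^3$. When $|\xi^1_j|\le R$, the bound on $\varrho$ implies $|\xi_j^{(i)}-\xi_j^1|\le R^{-2}$. Each $\xi^{(i)}$ has density at most $e^wG$, so with high probability we also have, for all $i$,

$$
|\xi^{(i)}_j|\le4Tw\quad(j\le p),\qquad|\xi^{(i)}_j|\le3\sqrt w\quad(j>p). \tag{12}
$$

On these events all the shifts are small.

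The chain runs from $\mu_{b^1,D^1}$ to $\mu_{J^1,I}$, forward along the $b_i$, backward along the $b_i'$, and then from $\mu_{J^2,I}$ to $\mu_{b^2,D^2}$.

Consider two consecutive members $\mu$ and $\mu'$. Suppose that one of the two vectors $\xi_{b,D}(\beta)$ lies in $\mathcal R$. Then the two vectors differ by at most $2p^2\iota$ in every coordinate but one. By (12), the remaining difference is at most $9Tw$ if $j\le p$, and at most $7\sqrt w$ if $j>p$. So the two values of $\log G$ differ by at most $p^{0.89}$.

Label the measures so that $\mu$ has the larger value of $\int G(\xi_{b,D}(\beta))\,d\beta$. By condition 3, $\mu'\ge\exp(-p^{0.89})\mu$ on a set of $\mu$-measure at least $1/2$. Thus

$$
(\mu\wedge\mu')(\mathbb R^p)\ge\exp(-p^{0.9}). \tag{13}
$$

*Step 5: $f$ is nearly constant along the chain.* Let
$$\mathcal D(y)=\int|\nabla_\beta f|^2g^{\otimes p}(\beta)\varphi_n(y-X\beta)\,d\beta,$$
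so that $\int\mathcal D(y)\,dy=\mathcal D$. Put $u^1=y-\bar Xb^1$. Then $E^*[\mathcal D(y)/\rho_{D^1}(u^1)]=\mathcal D$, so this ratio is at most $e^{2w}\mathcal D$ with high probability.

By condition 2 and (9), every member of the chain satisfies
$$\rho_D(u)\ge\rho_{D^1}(u^1)\exp(-2p^{0.97}-4\delta p\ell).$$
Together with (10) and condition 3, this gives
$$\int|\nabla f|^2d\mu_{b,D}\le\iota^{-4}e^{-p^{0.98}}+\mathcal D\exp\big(C\ell p_*+2p^{0.97}+4\delta p\ell+2w\big).$$
If the constant $c$ in the statement is small enough, the right side is less than $\exp(-p^{0.95})$. Passing to the coordinates $\xi_{b,D}$ does not increase gradients, since $D\le I$. So by condition 1, $f$ has variance at most $\exp(-p^{0.92})$ under every member.

By (13), consecutive means of $f$ differ by at most $2\exp\{(p^{0.9}-p^{0.92})/2\}$. The means at the two ends therefore differ by at most $e^{-2w}$.

Finally, under $P^*$ the conditional law of $\beta^s$ given $(y,b^s,D^s)$ is $\mu_{b^s,D^s}$. By Chebyshev's inequality and $Q\le e^wP^*$, with high probability $f(\beta^s,y)$ is within $e^{-2w}$ of its mean under this measure. Hence $|f(\beta^1,y)-f(\beta^2,y)|\le3e^{-2w}$ with positive $Q$-probability. This contradicts the definition of $\mathcal B$, and (7) follows. □

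*Proof of Theorem 1:*

*Step 1: from gradients to Gibbs steps.* Work in setting (K). Let $|F(\tau,y)|\le1$, $f_1=E(F\mid\beta,y)$ and $\mathcal E=E(F-f_1)^2$. We claim that there is $\bar f(y)\in[-1,1]$ with

$$
E\big[1_\Omega(\beta)(F-\bar f)^2\big]\le e^{Cp^{1-c}}\mathcal E^c+2e^{-p^{0.7}}. \tag{14}
$$

The function $f_1$ depends on $\beta$ only through the $|\beta_j|$. Put $\beta^+_j=\max(|\beta_j|,\iota)$ and $f_2(\beta,y)=f_1(\beta^+,y)$, so that $f_2=f_1$ on $\Omega$. Let $V(\beta,y)=\mathrm{Var}(F\mid\beta,y)$.

Given $\beta$, the $\tau_j$ are independent, and $\partial_jf_1=-\mathrm{Cov}(F,\beta_j/\tau_j\mid\beta,y)$. Bessel's inequality and Lemma 1(a) give
$$|\nabla f_2|^2\le C\iota^{-2}V(\beta^+,y).$$
Moreover, $\pi(d\tau\mid\beta^+)\le\Lambda\,\pi(d\tau\mid\beta)$, where
$$\Lambda=\prod_j\frac{g(\beta_j)}{g(\beta_j^+)}\le\prod_j\max(1,\iota/|\beta_j|)^C.$$
For small $c\le1/2$ we have $E\Lambda^{2c}\le(1+C\iota^a)^p\le2$. Since $V\le1$,
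$$EV(\beta^+,y)\le E\big[(\Lambda V(\beta,y))^c\big]\le2\mathcal E^c.$$
Proposition 2, applied to $f_2$, now gives (14).

In either setting, take $F=E(K_y^{m-1}f\mid\tau,y)$. Then $f_1=K_y^mf$. The operator $K_y$ is a positive self-adjoint contraction, so
$$\mathcal E=E\langle f,K_y^{2m-1}(I-K_y)f\rangle\le1/m.$$
For $m$ as in the theorem, the right side of (14) is at most $3\exp(-p^{0.7})$. This proves (5) in setting (K).

*Step 2: reduction of setting (J).* Change variables to $\gamma=\beta/\sigma$ and $Y=y/\sigma$, and let $\omega=y/|y|$. Polar coordinates show that $\pi_y$ is the conditional law of $(\gamma,Y)$ given $Y/|Y|=\omega$, in the model with unit variance. The law of $\omega$ does not depend on the true variance. We may write $|y|$ as a function of $\omega$ and an independent uniform variable, and condition on the latter. So we may assume that $f=f(\gamma,Y)$ and $F=F(\tau,\omega)$. Step 1 gives

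$$
E\big[1_\Omega(\gamma)\big(F(\tau,\omega)-\bar f(Y)\big)^2\big]\le3e^{-p^{0.7}}. \tag{15}
$$

It remains to show that $E\,\mathrm{Var}(\bar f(Y)\mid\omega)\le Ce^{-c\ell}$.

Let $\rho$ be the density of $Y$. Resample one coordinate $\gamma_j$, changing it by an amount $z$ and changing $Y$ to $Y'$. By Jensen's inequality and Lemma 1(a),
$$\log\rho(Y)-\log\rho(Y')\le C\int\log(1+|z|/|x|)\,P(\gamma_j\in dx\mid Y).$$
The left side has a symmetric law, so its $L^r$ norm is at most $Cr$ for $r\ge2$. The same holds for a noise coordinate, with $|zx|+z^2/2$ as the integrand. Burkholder's inequality gives
$$\|\log\rho(Y)-E\log\rho(Y)\|_r\le Cr^2\sqrt{n+p}.$$
Taking $r=\ell$, we get

$$
P\big(|\log\rho(Y)-E\log\rho(Y)|>\ell^3\sqrt{n+p}\big)\le e^{-\ell}. \tag{16}
$$

*Step 3: comparing two radii.* Let $(\tau^s,Y^s)$, $s=1,2$, be conditionally independent copies given $\omega$. Put $t_s=\log|Y^s|$. By symmetry it suffices to consider $d:=t_1-t_2\ge0$.

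The variable $W=Y^T(I+XD_\tau X^T)^{-1}Y$ is $\chi_n^2$, and is independent of $(\tau,\omega)$. So $t=\log|Y|$ has conditional density
$$\mathsf p(t\mid\tau,\omega)\propto W^{n/2}e^{-W/2},$$
which is at most $C\sqrt n$. Outside an event of probability $Ce^{-c\ell}$, the following three statements hold.

(i) *We have $|W^1-n|\le\ell\sqrt n$ and $d\le\ell/4$.* Indeed, we may assume that all $\tau_j^s$ and $W^s/n$ lie in $[e^{-\ell/16},e^{\ell/16}]$. This confines $t_1$ and $t_2$ to an interval of length $\ell/4$ determined by $\omega$.

(ii) *We have $nd\le C\ell^3\sqrt{n+p}$.* By the confinement in (i), we may assume $\mathsf p(t_2\mid\omega)\ge\iota$. Also $\mathsf p(t_1\mid\omega)\le C\sqrt n$, and $\mathsf p(t\mid\omega)\propto e^{nt}\rho(e^t\omega)$. Now use (16).

(iii) *We have $P(\gamma\in\Omega\mid\tau=\tau^1,Y=Y^2)\ge1/2$.* Given $(\tau,Y)$, the coordinate $\gamma_j$ is $N(m_j,s_j^2)$, where $m_j$ is linear in $Y$ and $s_j$ does not depend on $Y$. By Lemma 1(a), we may assume that
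$$c\iota^{1/2}\le|m_j|+s_j\le C\iota^{-1/2}$$
at $(\tau^1,Y^1)$, for all $j$. Replacing $Y^1$ by $Y^2$ multiplies $m_j$ by $e^{-d}\in[\iota^{1/4},1]$. Each $|\gamma_j|$ then falls outside $[\iota,1/\iota]$ with probability at most $C\iota^{1/4}$.

Let $\mathcal G$ be the event that $d\ge0$ and (i)–(iii) hold. On $\mathcal G$,
$$
\log\frac{\mathsf p(t_1\mid\tau^1,\omega)}{\mathsf p(t_2\mid\tau^1,\omega)}=nd-\frac{W^1}2(1-e^{-2d})\le n\min(d,d^2)+\ell\sqrt n\min(1,d)\le p^{0.6}.
$$
The last inequality uses (i) when $n\le\sqrt p$, and (ii) otherwise.

Now integrate out $t_1$, using $\mathsf p(t_2\mid\omega)\le C\sqrt n$ and the bound on $d$ in (ii). We find that the law of $(\tau^1,Y^2)$, restricted to $\mathcal G$, is at most $\exp(2p^{0.6})$ times the law of $(\tau,Y)$. By (iii) and (15),
$$E\big[1_{\mathcal G}\big(F(\tau^1,\omega)-\bar f(Y^2)\big)^2\big]\le6\exp(2p^{0.6}-p^{0.7}).$$
Also, (15) gives $E(F(\tau^1,\omega)-\bar f(Y^1))^2\le Ce^{-c\ell}$. Therefore $E(\bar f(Y^1)-\bar f(Y^2))^2\le Ce^{-c\ell}$. This proves (5) in setting (J).

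*Step 4: total variation.* Let $\phi=d\nu_y/d\pi_y$, and apply (5) to $\min(\phi,B)/B$. By reversibility, the left side of (6) is at most $H/B+CBe^{-c\ell}$. Minimizing over $B>0$ gives (6). □

## 4. Construction of the annealed Markov chain

Consider setting (K). As before, we may discard pure noise coordinates and assume $n\le p$. Let
$$\sigma_i^2=\Big(1+\frac1{16p}\Big)^{N-i},\qquad i=0,\dots,N,$$
where $N$ is the least integer for which $\sigma_0\ge e^\ell(1+\|X\|)$. Then $N\le Cp\{\ell+\log(1+\|X\|)\}$.

**The annealed Gibbs sampler:**

1. *Set $y_N=y$. For $i=N,\dots,1$, draw $y_{i-1}\sim N_n(y_i,(\sigma_{i-1}^2-\sigma_i^2)I)$.*
2. *Draw $\beta$ from the prior.*
3. *For $i=1,\dots,N$, update $\beta$ by $m$ iterations of (2), using the design $X/\sigma_i$ and the response $y_i/\sigma_i$.*

**Theorem 2** *Suppose that Assumption 1 holds and that the data are generated from (1) in setting (K). If $m\ge\exp(Cp^{1-c})$, then the law $\hat\pi_y$ of the output satisfies*
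$$E\|\hat\pi_y-\pi_y\|_{\rm TV}\le C\{1+\log(1+\|X\|)\}\,e^{-c(\log p)^2}.$$

*Proof:* Let $\pi_i$ be the posterior given $y_i$. Every stage is an instance of setting (K), with data generated from its own model. If $\beta$ and $\beta'$ are independent prior draws, the expected distance from $\pi_0$ to the prior is at most
$$E\min\{1,|X(\beta-\beta')|/\sigma_0\}\le Ce^{-c\ell}.$$

Put $r=\sigma_i^2/\sigma_{i-1}^2$. Given $(y_{i-1},\beta)$, the vector $y_i$ is normal with mean $ry_{i-1}+(1-r)X\beta$ and covariance $\sigma_i^2(1-r)I$. Call this density $\phi_\beta$. Now let $\beta$ and $\beta'$ be conditionally independent draws from $\pi_{i-1}$. Bayes' rule and Jensen's inequality give
$$
E\int\Big(\frac{d\pi_{i-1}}{d\pi_i}\Big)^2d\pi_i\le E\int\frac{\phi_\beta^2}{\phi_{\beta'}}=E\exp\frac{|X(\beta-\beta')|^2}{16p\,\sigma_{i-1}^2}\le\Big(1-\frac1{2p}\Big)^{-n/2}\le2.
$$
The middle inequality uses Cauchy–Schwarz and the fact that $(y_{i-1}-X\beta)/\sigma_{i-1}$ and $(y_{i-1}-X\beta')/\sigma_{i-1}$ are both standard normal.

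By (6) and Remark 1, stage $i$ started from $\pi_{i-1}$ has expected error at most $Ce^{-c\ell}$. Markov kernels contract total variation, so the errors add over the $N$ stages. □

## 5. Examples

### 5.1. Priors satisfying Assumption 1

For the GDP prior, $\tau=2E_0/\lambda^2$, where $E_0\sim\mathrm{Exp}(1)$ and $\lambda\sim\mathrm{Gamma}(\zeta,\eta)$ are independent. The closure properties in Section 2 show that $h$ is HCM. From
$$h(\tau)\propto\int_0^\infty\lambda^{\zeta+1}e^{-\eta\lambda-\lambda^2\tau/2}\,d\lambda,$$
the continuous function $\tau h'/h$ tends to $0$ at zero and to $-1-\zeta/2$ at infinity. So Assumption 1 holds for all $\zeta,\eta>0$. This includes $\zeta=\eta=1$, for which the prior has no mean.

The three-parameter beta priors (Armagan, Dunson and Clyde, 2011) have
$$h(\tau)\propto\tau^{a_1-1}(1+\tau/s)^{-a_1-a_2},\qquad a_1,a_2,s>0.$$
Assumption 1 is immediate. The choice $a_1=a_2=1/2$ gives the horseshoe with a fixed global scale.

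### 5.2. Data sets with exponentially slow mixing

**Theorem 3** *Consider any GDP prior, with $\sigma=1$ known. For all large even $p$ there are $X$, $y$ and a function $f$ with $|f|\le1$ such that $\mathrm{Var}_{\pi_y}(K_y^mf)\ge1/2$ for all $m\le e^{cp}$.*

*Proof:* Let $b$ have $p/2$ entries equal to $1$ and $p/2$ equal to $-1$. Take $X=B(I-\mathbf 1\mathbf 1^T/p)$ and $y=Bb$. Let $u$ be the average of the $\beta_j$. Its posterior law is symmetric. As $B\to\infty$, this law converges to the one with density proportional to $\{g(u+1)g(u-1)\}^{p/2}$.

Here $g(x)\propto(1+|x|/\eta)^{-\zeta-1}$, so the product in braces is maximized only at $u=\pm1$. For large $B$, it follows that
$$\pi_y(|u|\le1/2\text{ or }|u|\ge2)\le e^{-cp}.$$

Given $\tau$, the variable $u$ is normal, with mean $u_0$ and standard deviation $s$, say. Two independent draws from this law have different signs with probability at most $2\Phi(-|u_0|/s)$, where $\Phi$ is the standard normal distribution function. If $s\le1/2$, this is at most $C\,P(|u|\le1/2\mid\tau)$. If $s>1/2$, then $P(|u|\ge2\mid\tau)\ge\Phi(-4)$.

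So, at stationarity, one iteration changes the sign of $u$ with probability at most $Ce^{-cp}$. For $f=\mathrm{sign}(u)$ we get $\|K_y^mf\|\ge\langle f,K_y^mf\rangle\ge1-Cme^{-cp}$. □

# Supplemental Document

## A. Proof of Proposition 1

In this section the prior is $\tilde g^{\otimes p}$, $\sigma=1$, and $\rho$ is the density of $y$. We write $\psi=-\tilde g'/\tilde g$, and $x_j$ for the $j$th column of $X$.

For a measure $\mu$, let $\mathcal L$ be the nonnegative self-adjoint operator with Dirichlet form $\mu(|\nabla f|^2)$. Its resolvent $R_t=(1+t\mathcal L)^{-1}$ is a self-adjoint Markov operator. Negative powers of $\mathcal L$ are applied to functions after centering.

If $X$ has full column rank, then $\pi_y$ has a spectral gap that is bounded below uniformly in $y$. To see this, write the Lipschitz function $\log\tilde g$ as a bounded function plus a function with small second derivative. Then use the Bakry–Émery and Holley–Stroock criteria (Bakry, Gentil and Ledoux, 2014). This gap is used only to ensure that integrals converge.

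**Lemma A1** *If $X$ has full column rank, then $E\langle\beta_j,\mathcal L^{-\alpha}\psi(\beta_j)\rangle_{\pi_y}\ge0$ for every $j$.*

*Proof:* Let $\theta=1/(30MT)$ and $q=1+\theta$, so that $\alpha=\theta^3$. Fix $y$, and define the probability measures
$$\mu_z(d\beta)\propto\varphi_n(y-X\beta)\,\tilde g(\beta_j+z)\prod_{i\ne j}\tilde g(\beta_i)\,d\beta.$$
Each $\mu_z$ is a translate of $\pi_{y+zx_j}$. We have $\partial_z\mu_z=-\Psi\mu_z$, where $\Psi$ is the centered version of $\psi(\beta_j+z)$. In particular $|\Psi|\le2M$.

The ratio $r=d\mu_0/d\mu_z$ is Lipschitz, bounded, and bounded away from zero. With $\mu=\mu_z$ and its resolvent, put $L=R_tr$ and $H=R_t(L^\theta)$. Define
$$
S=\mu(L^q)-1,\quad B=q\mu\big(L(L^\theta-H)\big),\quad I=t\mu(L^{\theta-1}|\nabla L|^2),\quad\Gamma=t\mu(|\nabla L||\nabla H|).
$$
For a function $F$ of $t$, write $[F]=\int_0^\infty t^{\alpha-1}F\,dt$.

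The spectral gap gives $0\le S\le\mathrm{Var}_\mu L=O((1+t)^{-2})$, uniformly in $y$ and locally uniformly in $z$. Since $t\partial_tL=R_tL-L$, we have $B=-t\partial_tS$. Hence

$$
[B]=\alpha[S]. \tag{A.1}
$$

*Step 1: the derivative of $S$ in $z$.* The function $L$ solves
$$\mu_z(L\phi+t\nabla L\cdot\nabla\phi)=\mu_0(\phi)$$
for all $\phi$ in the form domain, which does not depend on $z$. Subtracting two such equations shows that $L$ is locally Lipschitz in $z$ in the form norm. Dominated convergence then allows us to differentiate the equation in $z$. Taking $\phi=H$ gives
$$\partial_zS=\mu\big(\Psi(qLH-L^q)\big)+qt\,\mu(\Psi\,\nabla L\cdot\nabla H).$$
Now
$$qLH-L^q=\theta+q\theta(R_tL-1)+\theta R_t\{L^q-1-q(L-1)\}-\{L^q+\theta R_t(L^q)-qLH\}.$$
Both expressions in braces are nonnegative, by Young's inequality. Their $\mu$-integrals are $S$ and $B$. Therefore

$$
|\partial_zS-q\theta\langle\Psi,R_t^2r\rangle_\mu|\le2M(\theta S+B+q\Gamma). \tag{A.2}
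$$

*Step 2: a bound on $\Gamma$.* Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the integral over $\{L^\theta\le H\}$. Test the equation $H+t\mathcal LH=L^\theta$ against $H^{1/\theta}$. By monotonicity of powers,
$$\frac t\theta\,\mu(H^{1/\theta-1}|\nabla H|^2)=\mu\big(H^{1/\theta}(L^\theta-H)\big)\le B/q.$$
On $\{L^\theta\le H\}$ we have $L^{1-\theta}\le H^{1/\theta-1}$. So Cauchy–Schwarz gives $\Gamma_1\le\sqrt{IB}$.

Next test against $\phi=(L-HL^{1-\theta})_+$. This gives $t\mu(\nabla H\cdot\nabla\phi)=\mu((L^\theta-H)\phi)\ge0$. On $\{L^\theta>H\}$,
$$\nabla\phi=\{1-(1-\theta)HL^{-\theta}\}\nabla L-L^{1-\theta}\nabla H,$$
and the coefficient of $\nabla L$ lies in $[0,1]$. Thus
$$t\mu(1_{\{L^\theta>H\}}L^{1-\theta}|\nabla H|^2)\le\Gamma_2.$$
Cauchy–Schwarz yields $\Gamma_2\le\sqrt{I\Gamma_2}$, that is, $\Gamma_2\le I$. Altogether,

$$
\Gamma\le(3I+B)/2. \tag{A.3}
$$

*Step 3: a bound on $I$.* The functional $\mathcal I(f)=\mu(f^{\theta-1}|\nabla f|^2)$ is convex, and is homogeneous of degree $q$. With $L_1=R_tL$, monotonicity gives
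$$\theta t\,\mathcal I(L_1)=\langle L-L_1,L_1^\theta\rangle\le\langle L-L_1,L^\theta\rangle=B/q.$$
We also have $R_t=\int_0^1R_{ut}^2\,du$. Jensen's inequality, for the density $1/(2\sqrt u)$ on $(0,1)$, therefore gives
$$I(t)\le t\int_0^1(2\sqrt u)^\theta\,\mathcal I(R_{ut}^2r)\,du\le\frac1\theta\int_0^1u^{\theta/2-1}B(ut)\,du.$$
Since $\alpha\le\theta/4$, it follows that $[I]\le4[B]/\theta^2=4\theta[S]$.

Combining this with (A.1)–(A.3), we obtain

$$
\big[\,|\partial_zS-q\theta\langle\Psi,R_t^2r\rangle_\mu|\,\big]\le30M\theta\,[S]=[S]/T. \tag{A.4}
$$

*Step 4: averaging over the data.* Let $A(z)=\int[S]\,\rho(y)\,dy$. Then $A\ge0$ and $A(0)=0$. Let $V(\beta,y)=\mathcal L^{-\alpha}\psi(\beta_j)$, computed under $\pi_y$, and put
$$J(z)=E\Big[V\,\frac{\tilde g(\beta_j-z)}{\tilde g(\beta_j)}\Big].$$
On centered functions, $[R_t^2]$ is a positive multiple of $\mathcal L^{-\alpha}$. Integrate (A.4) against $\rho(y)$. In the term containing $\Psi$, translate $\beta_j$ by $z$ and $y$ by $zx_j$. We get
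$$|A'(z)-\kappa J(z)|\le A(z)/T$$
for a constant $\kappa>0$. Hence, for every $Z>0$,
$$\kappa\int_0^Ze^{-z/T}J(z)\,dz\ge e^{-Z/T}A(Z)\ge0.$$

The uniform spectral gap and interpolation show that $V$ has moments of all orders. By Hölder's inequality, $|J(z)|$ is at most a constant multiple of $e^{\theta M|z|}$, where $\theta M<1/T$. This justifies the remaining uses of Fubini's theorem.

By Lemma 1(c), $k(z)e^{z/T}$ is bounded and nonincreasing on $(0,\infty)$. It is therefore a mixture of indicators of intervals $(0,Z)$ with $Z\le\infty$, and so $\int_0^\infty kJ\ge0$. The function $J$ is odd, by the symmetry $(\beta,y)\mapsto(-\beta,-y)$. Finally, (3) gives
$$E(\beta_jV)=\int\mathrm{sign}(z)k(z)J(z)\,dz\ge0.\qquad\square$$

Let $v\le CT^2$ be the variance of $\tilde g$.

**Lemma A2** *If $X$ has full column rank, then $E\sum_i\|\mathcal L^{-\alpha/2}(X\beta)_i\|^2_{\pi_y}\le pv^\alpha$.*

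*Proof:* We have $\mathcal L\beta_j=\psi(\beta_j)+x_j^T(X\beta-y)$. Apply $\mathcal L^{-\alpha}$, take the inner product with $\beta_j$, and sum over $j$. This gives
$$\sum_j\langle\beta_j,\mathcal L^{1-\alpha}\beta_j\rangle=\sum_j\langle\beta_j,\mathcal L^{-\alpha}\psi(\beta_j)\rangle+\sum_i\|\mathcal L^{-\alpha/2}(X\beta)_i\|^2.$$
Since $\langle\beta_j,\mathcal L\beta_j\rangle=1$, the $j$th term on the left is at most $(\mathrm{Var}_{\pi_y}\beta_j)^\alpha$. Take expectations, and use Lemma A1 and Jensen's inequality. □

*Proof of Proposition 1:* Let $\mathcal D=E|\nabla f|^2$. We may assume $0<\mathcal D\le1$. Let $W_t=t\beta+B_t$, where $B_t$ is an independent Brownian motion in $\mathbb R^p$. Let $\pi_t$ be the posterior given $(y,W_t)$. The standard filtering identity gives
$$E\,\mathrm{Var}_{\pi_0}f=E\,\mathrm{Var}_{\pi_{t_1}}f+\int_0^{t_1}E|\mathrm{Cov}_{\pi_t}(f,\beta)|^2\,dt.$$

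For $t>0$, $\pi_t$ is the posterior for the design obtained by appending $\sqrt t\,I$ to $X$. This design has full column rank. By Lemma A2, the variable $Q_t=\sum_j\|\mathcal L^{-\alpha/2}\beta_j\|^2_{\pi_t}$ satisfies $EQ_t\le pv^\alpha/t$. The trace $C_t$ of the covariance of $\pi_t$ satisfies
$$EC_t^2\le E|\beta-W_t/t|^4\le3p^2/t^2.$$
By Cauchy–Schwarz and the spectral theorem,
$$|\mathrm{Cov}_{\pi_t}(f,\beta)|^2\le\min\big\{\pi_t(|\nabla f|^2)^\alpha Q_t,\ C_t\big\}.$$
Take the geometric mean of the two bounds with weights $1/3$ and $2/3$, and apply Hölder's inequality. Using also $EC_t\le pv$, we obtain
$$E|\mathrm{Cov}_{\pi_t}(f,\beta)|^2\le\min\{2p(v\mathcal D)^{\alpha/3}/t,\ pv\}.$$

Let $t_1=pM^2$. Then $\pi_{t_1}=e^{-F}\nu$, where $\nu$ is Gaussian with covariance at most $I/t_1$ and $|\nabla F|\le\sqrt{t_1}$. Apply the Poincaré inequality for $\nu$ to $(f-f_0)e^{-F/2}$, with the constant $f_0$ chosen to make its $\nu$-mean zero. This gives $\mathrm{Var}_{\pi_{t_1}}f\le4\pi_{t_1}(|\nabla f|^2)/t_1$.

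Splitting the time integral at $\mathcal D^{\alpha/3}$, we conclude that
$$E\,\mathrm{Var}_{\pi_0}f\le4\mathcal D+pv\mathcal D^{\alpha/3}+2p(v\mathcal D)^{\alpha/3}\log(pM^2\mathcal D^{-\alpha/3})\le Cp^2\mathcal D^{\alpha/4}.\qquad\square$$

## B. Proof of Lemma 2

Suppose that $\xi^{(i)}$ has been constructed, and that coordinate $j$ is visited next. Let $\lambda_0$ be its conditional law given $Z$ and the other coordinates. Let $\lambda_s$ be the OU evolution of $\lambda_0$. We update the coordinate by the monotone coupling of $\lambda_0$ and $\lambda_{\iota^2}$. This gives $(Z,\xi^{(i+1)})$ the required law.

Let $\kappa_i$ be the expected relative entropy, with respect to $G$, of the law of $\xi^{(i)}$ given $Z$. Then
$$\kappa_0\le w+\mathrm I(Z;\xi)\le C\delta p\ell.$$
By the chain rule, $\kappa_i-\kappa_{i+1}=E\int_0^{\iota^2}\mathsf D_s\,ds$. Here $\mathsf D_s$ is the rate of decrease of the relative entropy of $\lambda_s$ with respect to its stationary law.

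Suppose first that $j\le p$, and write $\lambda_s=\phi\tilde g$. By (3), the net rate at which mass crosses a point $x$ is
$$\mathsf J(x)=\int\mathrm{sign}(z)k(z)\tilde g(x-z)\{\phi(x-z)-\phi(x)\}\,dz.$$
The expected $\varrho$-cost of the monotone coupling is therefore at most $\int_0^{\iota^2}\int\min(\tilde g,1)|\mathsf J|\,dx\,ds$.

The entropy dissipation formula, together with the inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$, gives
$$\mathsf D_s\ge\iint|k'(z)|\,\tilde g(x-z)\big\{\sqrt{\phi(x-z)}-\sqrt{\phi(x)}\big\}^2dz\,dx.$$
To justify the differentiation, note that in the coordinate $e^sx$ the process is a pure jump process with bounded rate. The function $\phi$ is bounded, and we may add a small constant to it and then let that constant tend to zero.

Put $r_0=\sqrt\delta$. Write $k=k_1+k_2$, where $k_1$ is the contribution of $U$ on $(r_0,\infty)$. By Lemma 1(c),
$$k_1\le C,\qquad k_1\le|k'|/r_0,\qquad k_2\le Cr_0^a.$$
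Apply Cauchy–Schwarz to the part of $\mathsf J$ containing $k_1$, and bound the other part directly. Using $\min(\tilde g,1)^2\le\tilde g$ and $\int\phi\tilde g=1$, we get
$$\int\min(\tilde g,1)|\mathsf J|\,dx\le C\sqrt{\mathsf D_s/r_0}+Cr_0^a.$$
Each coordinate runs for a total time of at most $4\ell$. Summing over the visits and applying Cauchy–Schwarz, we bound the first term of (4) by
$$C\sqrt{p\ell\kappa_0/r_0}+Cp\ell r_0^a\le Cp\ell\,\delta^{a/4}.$$

For $j>p$, the rate $\mathsf D_s$ is the relative Fisher information. The expected squared displacement in one visit is then at most $\iota^2(\kappa_i-\kappa_{i+1})$ (Otto and Villani, 2000). Each coordinate is visited at most $4\ell/\iota^2$ times. So the second term of (4) is at most $4\ell\kappa_0\le C\delta p\ell^2$. □
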